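\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title[Sharp threshold for a control problem with integral condition]{Sharp threshold and blow-up for the boundary control of the Kawahara equation with an integral overdetermination condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Kawahara equation on $(0,L)$ we look for a boundary control $u_{xx}(t,L)$ that makes a weighted mean of the solution follow a prescribed function on $[0,T]$. Capistrano-Filho and de Sousa solved this problem, for a class of weights, when either the data or the time is small. We find the exact order of this restriction for every weight in their class. For $T\le1$, the radius of the largest ball of data on which the problem is solvable, with initial states measured in $L^2$, is comparable to $T^{-3/5}$. The earlier proof gives the lower bound $T^{-1/4}$. In particular, the smallness assumption cannot be removed. With zero source, zero uncontrolled boundary data and any $C^2$ target, there is an $L^2$-open set of admissible initial states for which the only possible control drives the solution to infinity at a time $T^*<T$. For these states the $L^2$ norm grows like $(T^*-t)^{-7/10}$ and the control like $(T^*-t)^{-6/5}$.
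\end{abstract}
\maketitle

\section{Introduction}

\subsection{Setting of the problem}
The Kawahara equation \cite{Kawahara} is a fifth order model of Korteweg--de Vries (KdV) type for long water waves. We study it in the rectangle $Q_T=(0,T)\times(0,L)$:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=f & \text{in } Q_T,\\
u(t,0)=h_1(t),\quad u(t,L)=h_2(t),\quad u_x(t,0)=h_3(t) & \text{in } (0,T),\\
u_x(t,L)=h_4(t),\quad u_{xx}(t,L)=h(t) & \text{in } (0,T),\\
u(0,x)=u_0(x) & \text{in } (0,L).
\end{array}\right.
\end{equation}
A weight $\omega$ and a target $\varphi$ are given, and the solution has to obey the \emph{integral overdetermination condition}
\begin{equation}\label{IO}
\int_0^L u(t,x)\omega(x)\,dx=\varphi(t),\qquad t\in[0,T].
\end{equation}

\medskip\noindent\textbf{Problem $\mathcal A$.} Given $u_0$, $h_1,\dots,h_4$, $f$ and $\varphi$, find $h\in L^2(0,T)$ such that the solution of \eqref{sys} satisfies \eqref{IO}.

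\medskip
The main theorem of Capistrano-Filho and de Sousa \cite[Theorem 1.1]{CS} solves Problem $\mathcal A$ if $T$ is small in terms of the data, or if the data are small in terms of $T$. Two questions remain. Is such a restriction needed at all? If it is, how large may the data be on a short time interval? We answer both.

\subsection{Bibliographical comments}

\subsubsection{Well-posedness results}
When $h$ is prescribed, the local theory of \eqref{sys} in $L^2(0,L)$, with boundary data of optimal regularity, can be found in \cite{ZZ}. Global solutions of initial-boundary value problems for odd-order equations with the nonlinearity $uu_x$ were constructed in \cite{FL}. If $f$ and $h_1,\dots,h_4$ vanish, the inequality $\frac{d}{dt}\int u^2dx\le h^2$ shows that no control in $L^2(0,T)$ can make the $L^2$ norm blow up. The obstruction found below is therefore caused by the constraint \eqref{IO}.

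\subsubsection{Controllability results}
Conditions such as \eqref{IO} come from the theory of inverse problems \cite{POV}. Faminskii \cite{Fa19} introduced them for the KdV equation, and \cite{CS} treated the Kawahara equation. Later work covers unbounded domains with an internal control \cite{CSG}, more general nonlinearities \cite{Ma}, general odd-order equations and systems \cite{Fa23,BF24,BF25}, and regular solutions of generalized KdV equations with no growth restriction \cite{BF26}. On a bounded interval, all these nonlinear results require small data or a short time. To our knowledge, it was not known whether this is necessary for Problem $\mathcal A$.

The closest negative result we know concerns a different problem. Sobirov and Norkulova \cite{SN} gave an explicit blowing-up solution of an inverse source problem for a time-fractional Kuramoto--Sivashinsky equation.

\subsection{Notations and main results}
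We use the framework of \cite{CS}.
\begin{itemize}
\item[i.] $X_T=C([0,T];L^2(0,L))\cap L^2(0,T;H^2(0,L))$, normed by the sum of the two norms. We write $\|\cdot\|$ for the norm of $L^2(0,L)$.
\item[ii.] $\widetilde h=(h_1,h_2,h_3,h_4)$ belongs to $\mathcal H=H^{2/5}(0,T)^2\times H^{1/5}(0,T)^2$. Here $H^s(0,T)$ is the space of restrictions of functions of $H^s(\mathbb R)$, with the quotient norm.
\item[iii.] The weight is fixed, and throughout the paper it satisfies
\begin{equation}\label{weight}
\omega\in H^5(0,L)\cap H^2_0(0,L),\qquad \omega''(0)=0,\qquad \omega''(L)\neq0.
\end{equation}
\item[iv.] The data are \emph{admissible} if $u_0\in L^2(0,L)$, $f\in L^2(Q_T)$, $\widetilde h\in\mathcal H$, $\varphi\in H^1(0,T)$ and
\begin{equation}\label{comp}
\int_0^Lu_0\,\omega\,dx=\varphi(0).
\end{equation}
Their size is $c_0=\|u_0\|+\|f\|_{L^2(Q_T)}+\|\widetilde h\|_{\mathcal H}+\|\varphi'\|_{L^2(0,T)}$.
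\item[v.] A \emph{solution of Problem $\mathcal A$} is a pair $(u,h)\in X_T\times L^2(0,T)$ that satisfies \eqref{sys} in the sense of Section \ref{S2}, and \eqref{IO}.
\end{itemize}

For $T\le1$, the proof in \cite{CS} requires $c_0\le cT^{-1/4}$. Our first result enlarges this range.

\begin{theorem}\label{T1}
Assume \eqref{weight}. There are $\kappa,C>0$, depending only on $L$ and $\omega$, with the following property. If $0<T\le1$ and the data are admissible with
\[
c_0\le\kappa\,T^{-3/5},
\]
then Problem $\mathcal A$ has exactly one solution, and
\begin{equation}\label{est}
\|u\|_{L^2(0,T;H^2)}\le Cc_0,\qquad \max_{[0,T]}\|u(t)\|+\|h\|_{L^2(0,T)}\le C\big(c_0+T^{1/2}c_0^2\big).
\end{equation}
If moreover $\varphi',h_1,\dots,h_4\in L^p(0,T)$ and $f\in L^p(0,T;L^2(0,L))$ for some $p\in[2,\infty]$, then $h\in L^p(0,T)$.
\end{theorem}

The second result shows that one cannot go further, whatever the weight.

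\begin{theorem}\label{T2}
Assume \eqref{weight}. Let $f=0$, $\widetilde h=0$ and $\varphi\in C^2([0,1])$. There is $K=K(L,\omega,\varphi)$ with the following property. For each $T\in(0,1]$ there are a function $\bar u_0\in C^\infty([0,L])$ satisfying \eqref{comp} and
\[
\|\bar u_0\|\le K\,T^{-3/5},
\]
and a neighborhood $\mathcal U$ of $\bar u_0$ in $L^2(0,L)$, such that the following holds for every $u_0\in\mathcal U$ satisfying \eqref{comp}.
\begin{itemize}
\item[1.] There is $T^*\in(0,T)$ such that Problem $\mathcal A$ has a unique solution on $[0,\tau]$ for each $\tau<T^*$, and has no solution on $[0,T]$.
\item[2.] For $t$ close to $T^*$,
\begin{equation}\label{rates}
\|u(t)\|\asymp(T^*-t)^{-7/10},\qquad h(t)\asymp\int_0^L(L-x)\,u^2(t,x)\,dx\asymp(T^*-t)^{-6/5}.
\end{equation}
Here $\asymp$ means that the quotient stays between two positive constants, which may depend on the solution.
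\end{itemize}
\end{theorem}

Let $\gamma(T)$ be the supremum of the numbers $\gamma$ such that Problem $\mathcal A$ is solvable on $[0,T]$ for all admissible data with $c_0\le\gamma$. Theorem \ref{T1}, and Theorem \ref{T2} with $\varphi=0$, give at once the following.

\begin{corollary}
Assume \eqref{weight}. There are $\kappa,K>0$, depending only on $L$ and $\omega$, such that
\[
\kappa\,T^{-3/5}\le\gamma(T)\le K\,T^{-3/5}\quad\text{for } 0<T\le1,\qquad \gamma(T)\le K\quad\text{for } T\ge1.
\]
\end{corollary}

In other words, the time of solvability that can be guaranteed for data of large size $c_0$ is of order $c_0^{-5/3}$. The proof in \cite{CS} gives $c_0^{-4}$.

\subsection{Heuristic of the article and further comments}

\subsubsection{Heuristic of the article}
Put $y=L-x$. Condition \eqref{IO} forces the control to be a quadratic feedback of the state, with principal part $h=\frac12\int yu^2dy$ for states located near $y=0$. This feedback respects the scaling of the principal part of the equation. A layer of width $\lambda^{-1}$ and height $\lambda^4$ evolves in time $\lambda^{-5}$ and goes with a control of size $\lambda^6$. An initial state of size $c_0$ can produce a control of size $c_0^2$. Setting $c_0^2=\lambda^6$ and $T=\lambda^{-5}$ gives the exponent $3/5$.

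To see why the layer blows up, consider the model equation $u_t+\partial_y^5u=uu_y$ on the half-line $y>0$, with $u=u_y=0$ at $y=0$. Formally, $E=\int(\frac12u_{yy}^2-\frac16u^3)$ is nondecreasing, and
\[
\frac{d}{dt}\int u^2=h^2,\qquad \frac{d}{dt}\int yu^2=3\int u_{yy}^2+4E .
\]
If $E\ge0$, these identities and an uncertainty inequality force blow-up. On a bounded interval, however, $E$ is lost through the other endpoint. The main step of the proof is an $H^5$ estimate which shows that this loss is of lower order.

\subsubsection{Further comments}
\begin{itemize}
\item The reduction of \eqref{IO} to a feedback is the method of \cite{POV,Fa19,CS}. Monotone weights go back to Kato \cite{Kato}, and the combination of a virial identity with the energy goes back to Glassey \cite{Gl}. For KdV type models on half-lines, boundary fluxes of the energy and virial identities were used in \cite{CM,CC}. Differentiation in time as a source of regularity is standard, see \cite{BSZ,BF26}.
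\item By \eqref{rates}, the mean distance of the density $u^2$ from the controlled endpoint is of order $(T^*-t)^{1/5}$. We do not prove convergence to a self-similar profile.
\item We do not determine the behavior of $\gamma(T)$ as $T\to\infty$, and we do not treat the internal control problem of \cite{CS}.
\end{itemize}

\subsection{Outline of the work}
Section \ref{S2} recalls the linear theory. Section \ref{S3} contains a weighted identity and the local theory of the feedback system. Theorem \ref{T1} is proved in Section \ref{S4} and Theorem \ref{T2} in Section \ref{S5}.

\section{The linear equation: a review of well-posedness results}\label{S2}

From now on we use the variable $y=L-x$ and keep the names of all functions. Primes on functions of the space variable denote $y$-derivatives, and integrals without limits are over $(0,L)$. Dividing $\omega$ and $\varphi$ by a constant, we may assume
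\[
\omega(0)=\omega'(0)=0,\qquad \omega''(0)=1,\qquad \omega(L)=\omega'(L)=\omega''(L)=0 .
\]
We put
\[
a=\omega',\qquad P=\partial_y^5-\partial_y^3-\partial_y .
\]
Then $a\in W^{3,\infty}(0,L)$, $a(0)=a(L)=0$ and $a'(0)=1$. The equation in \eqref{sys} becomes $u_t+Pu=f+uu_y$. The notation $\alpha\lesssim\beta$ means $\alpha\le C\beta$, where $C$ depends only on $L$ and $\omega$ unless we say otherwise.

The linear problem is
\begin{equation}\label{lin}
\left\{\begin{array}{l}
u_t+Pu=F,\qquad u|_{t=0}=u_0,\\
(u,u_y,u_{yy})|_{y=0}=(h_2,-h_4,h),\qquad (u,u_y)|_{y=L}=(h_1,-h_3).
\end{array}\right.
\end{equation}
The next lemma is a special case of \cite[Theorem 2.3 and Lemma 2.4]{BF24}. See also \cite{FL,ZZ} and \cite[Lemmas 2.3 and 3.1]{CS}.

\begin{lemma}\label{Llin}
Let $0<\tau\le1$, $u_0\in L^2(0,L)$, $h\in L^2(0,\tau)$, $F\in L^1(0,\tau;L^2)$ and $\widetilde h\in\mathcal H$. Then \eqref{lin} has a unique weak solution $u=S(u_0,h,F,\widetilde h)\in X_\tau$, and
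\begin{equation}\label{linest}
\|u\|_{X_\tau}\lesssim\|u_0\|+\|h\|_{L^2(0,\tau)}+\|F\|_{L^1(0,\tau;L^2)}+\|\widetilde h\|_{\mathcal H}
\end{equation}
uniformly in $\tau$. The function $\int u\omega$ is absolutely continuous, and
\begin{equation}\label{mean}
\frac{d}{dt}\int u\omega=h+\beta+\int F\omega+\int u\,P\omega ,
\end{equation}
where $\beta$ is a linear combination of $h_1,\dots,h_4$ with constant coefficients depending on $\omega$.
\end{lemma}

We write $S_0(u_0,h,F)=S(u_0,h,F,0)$. These solutions belong to $L^2(0,\tau;H^2_0)$. By a solution of \eqref{sys} we mean a function $u\in X_T$ with $u=S(u_0,h,f+uu_y,\widetilde h)$.

We shall often use the Gagliardo--Nirenberg inequalities. For $0\le j<k$,
\begin{equation}\label{GN}
\|g^{(j)}\|_{L^2}\lesssim\|g\|_{L^2}^{1-\frac jk}\|g\|_{H^k}^{\frac jk},\qquad
\|g^{(j)}\|_{L^\infty}\lesssim\|g\|_{L^2}^{1-\frac{2j+1}{2k}}\|g\|_{H^k}^{\frac{2j+1}{2k}} .
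\end{equation}
They hold on $(0,L)$, and uniformly on intervals with length in $[\frac12,1]$. They imply $\|g\|_{H^5}\lesssim\|Pg\|+\|g\|$ and
\begin{equation}\label{bil}
\|(uv)_y\|_{L^1(0,\tau;L^2)}\lesssim\tau^{5/8}\|u\|_{X_\tau}\|v\|_{X_\tau}.
\end{equation}

For $\lambda\ge1/L$ we divide $(0,\lambda L)$ into $\lceil\lambda L\rceil$ equal intervals $I_1,I_2,\dots$, numbered from the left, which we call \emph{cells}. Their length lies in $[\frac12,1]$, and $j/2\le1+\xi\le2j$ for $\xi\in I_j$.

\section{Auxiliary results}\label{S3}

\subsection{A weighted identity}
For $\rho\in W^{3,\infty}(0,L)$ and $w\in H^2(0,L)$ let
\[
\cQ_\rho(w)=\int\Big(5\rho'w_{yy}^2+6\rho''w_yw_{yy}+2\rho'''ww_{yy}+3\rho'w_y^2-(\rho'+\rho''')w^2\Big).
\]

\begin{lemma}\label{Lid}
Let $w=S_0(w_0,g,F)$ and $\rho\in C^1([0,\tau];W^{3,\infty})$. Then $\int\rho w^2$ is absolutely continuous, $w$ has a trace $w_{yy}(\cdot,L)\in L^2(0,\tau)$, and
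\begin{equation}\label{id}
\frac{d}{dt}\int\rho w^2=\rho(t,0)g^2-\rho(t,L)w_{yy}(t,L)^2+\cQ_\rho(w)+\int\rho_tw^2+2\int\rho wF .
\end{equation}
If $\rho$ vanishes near both endpoints, the identity holds for every solution of \eqref{lin}, with no boundary terms.

Moreover, for $\lambda\ge1$ and $0<\theta\le\frac12$ put
\begin{equation}\label{rho}
\rho=1+(L-y)+(1+\lambda y)^{-\theta},\qquad \sigma=-\rho'=1+\theta\lambda(1+\lambda y)^{-1-\theta}.
\end{equation}
Then $1\le\rho\le L+2$ and, with an absolute constant $C$,
\begin{equation}\label{kato}
\cQ_\rho(w)\le-4\int\sigma w_{yy}^2+C\lambda^4(1+\theta\lambda)\|w\|^2\qquad\text{for } w\in H^2_0(0,L).
\end{equation}
\end{lemma}

\begin{proof}
For $w\in H^5\cap H^2_0$, integration by parts gives
\[
2\int\rho w\,\partial_y^5w=2\int(\rho w)_{yy}w_{yyy}
=\big[\rho w_{yy}^2\big]_0^L-\int\big(5\rho'w_{yy}^2+6\rho''w_yw_{yy}+2\rho'''ww_{yy}\big).
\]
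Also $2\int\rho ww_{yyy}=\int(3\rho'w_y^2-\rho'''w^2)$ and $2\int\rho ww_y=-\int\rho'w^2$. This proves \eqref{id} for smooth compactly supported data, whose solutions lie in $C^1([0,\tau];L^2)\cap C([0,\tau];H^5)$ by semigroup theory. The general case follows from \eqref{linest} by density. The traces at $y=L$ converge in $L^2(0,\tau)$ by \eqref{id} with $\rho=1$. If $\rho$ vanishes near the endpoints, one mollifies the equation in $y$ instead.

For the weight \eqref{rho} we have $|\sigma'|\le2\lambda\sigma$ and $|\sigma''|\le4\lambda^2\sigma$. Put $Z_i=\int\sigma(\partial_y^iw)^2$. An integration by parts gives $Z_1\le(Z_0Z_2)^{1/2}+2\lambda^2Z_0$. Hence
\[
\cQ_\rho(w)\le-5Z_2+12\lambda(Z_1Z_2)^{1/2}+8\lambda^2(Z_0Z_2)^{1/2}+5\lambda^2Z_0\le-4Z_2+C\lambda^4Z_0 ,
\]
and \eqref{kato} follows because $\sigma\le1+\theta\lambda$.
\end{proof}

When $F$ contains $ww_y$, we use $2\int\rho w^2w_y=-\frac23\int\rho'w^3$ in \eqref{id} without comment.

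\subsection{The feedback system}
Define
\[
V(u)=\int au^2,\qquad \ell(u)=-\int u\,P\omega,\qquad \cF(u)=\tfrac12V(u)+\ell(u),\qquad m=\varphi'-\beta-\int f\omega .
\]
Note that $\|m\|_{L^2(0,T)}\lesssim c_0$ and $\int uu_y\omega=-\frac12V(u)$. By \eqref{mean} and \eqref{comp}, a pair $(u,h)$ solves Problem $\mathcal A$ if and only if
\begin{equation}\label{fb}
u=S(u_0,h,f+uu_y,\widetilde h),\qquad h=\cF(u)+m .
\end{equation}
System \eqref{fb} also makes sense when \eqref{comp} fails, and we study it in this generality.

\begin{lemma}\label{Lloc}
Let $T\le1$ and $c_0\le R$. There is $c=c(L,\omega)>0$ such that \eqref{fb} has a solution on $[0,\tau]$ for $\tau\le\min\{T,\tau_R\}$, where $\tau_R=c(1+R)^{-2}$. It satisfies $\|u\|_{X_\tau}\lesssim c_0$ and is a Lipschitz function of $u_0$, with values in $X_\tau$.

Solutions are unique on any interval $[0,\tau]$. Either the solution extends to an element of $X_T$, or it exists on a maximal interval $[0,T^*)$ with $T^*\le T$ and $\|u(t)\|\to\infty$ as $t\uparrow T^*$.
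\end{lemma}

\begin{proof}
Let $\Phi(u)=S(u_0,\cF(u)+m,f+uu_y,\widetilde h)$. By \eqref{linest} and \eqref{bil}, there is $C_1\ge1$ such that $\|\Phi(0)\|_{X_\tau}\le C_1c_0$ and
\[
\|\Phi(u)-\Phi(v)\|_{X_\tau}\le C_1\tau^{1/2}\big(1+\|u\|_{X_\tau}+\|v\|_{X_\tau}\big)\|u-v\|_{X_\tau}.
\]
For $\tau\le\tau_R$, the map $\Phi$ is thus a contraction with constant $\frac12$ on the ball of radius $2C_1R$. This gives the first assertions. The same inequality on successive short intervals gives uniqueness. If $\|u(t_n)\|$ stays bounded along a sequence $t_n\uparrow T^*$, we restart at $t_n$ with a time step independent of $n$. This gives the alternative.
\end{proof}

For later use we record the derivative of $\Phi$,
\begin{equation}\label{Lu}
\mathcal L_ue=S_0\Big(0,\ \int aue+\ell(e),\ (ue)_y\Big).
\end{equation}
As an operator on $X_\tau$ it depends continuously on $u$, and its norm is at most $\frac12$ when $u$ is in the above ball and $\tau\le\tau_R$.

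Suppose that $f=0$, $\widetilde h=0$ and $\varphi\in C^2$, so that $m=\varphi'$. We call $v$ \emph{compatible at time $t$} if
\[
v\in H^5(0,L)\cap H^2_0(0,L),\qquad v''(0)=\cF(v)+\varphi'(t).
\]

\begin{lemma}\label{Lreg}
Let $f=0$, $\widetilde h=0$, $\varphi\in C^2([0,T])$, and let $u_0$ be compatible at time $0$. On every compact interval of existence $[0,\tau]$ we have
\[
w:=u_t\in X_\tau,\qquad u\in C([0,\tau];H^5)\cap L^2(0,\tau;H^7),\qquad h\in C^1([0,\tau]).
\]
Moreover $u(t)$ is compatible at time $t$, and $w=S_0(w_0,h',(uw)_y)$ with $w_0=u_0u_0'-Pu_0$.
\end{lemma}

\begin{proof}
Let $g\in H^1(0,\tau)$ with $g(0)=u_0''(0)$, and let $F\in W^{1,1}(0,\tau;L^2)$. Then
\[
\partial_tS_0(u_0,g,F)=S_0(F(0)-Pu_0,g',F_t).
\]
Indeed, $u_0$ plus the time integral of the right-hand side is a weak solution with data $(u_0,g,F)$.

Take $\tau\le\tau_R$. Start the iteration $u^{n+1}=\Phi(u^n)$ from $u^0=\eta(t)u_0$, where $\eta$ is a smooth cutoff with $\eta(0)=1$, supported so close to $0$ that $u^0$ lies in the ball of contraction. By induction, $u^n(0)=u_0$, $u^n_t\in X_\tau$ and
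\[
u_t^{n+1}=S_0(w_0,\varphi'',0)+\mathcal L_{u^n}u^n_t .
\]
Since $\mathcal L_{u^n}\to\mathcal L_u$ in norm and $\|\mathcal L_{u^n}\|\le\frac12$, the sequence $u^n_t$ converges in $X_\tau$. This gives $w\in X_\tau$, its equation, and $h\in C^1$.

In particular $u\in C([0,\tau];H^2)$, and $Pu=uu_y-w$ gives the spatial regularity. Comparing \eqref{mean} with a classical integration by parts, we get $u_{yy}(t,0)=h(t)$. So $u(t)$ is compatible at time $t$. The time step depends only on the $L^2$ norm of the state and on $\varphi$, so the argument can be repeated.
\end{proof}

\section{Boundary control up to the threshold}\label{S4}

In this section $\lambda=T^{-1/5}\ge\max\{1,4/L\}$ and $0<\tau\le T$. We use the norm
\[
[w]_\tau=\lambda^{-7/2}\max_{[0,\tau]}\|w(t)\|+\lambda^{-3}\|w\|_{L^2(0,\tau;H^2)}\le\lambda^{-3}\|w\|_{X_\tau}.
\]
By \eqref{GN},
\[
\|ww_y\|\lesssim\|w\|^{\frac54}\|w\|_{H^2}^{\frac34},\qquad \|w_y\|_{L^\infty}\lesssim\|w\|^{\frac14}\|w\|_{H^2}^{\frac34},\qquad \int|w|^3\lesssim\|w\|^{\frac{11}4}\|w\|_{H^2}^{\frac14}.
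\]
Since $\tau\le\lambda^{-5}$, H\"older's inequality in time gives
\begin{equation}\label{sc}
\begin{gathered}
\|ww_y\|_{L^2(Q_\tau)}\lesssim\lambda^6[w]_\tau^2,\qquad \|ww_y\|_{L^1(0,\tau;L^2)}\lesssim\lambda^{7/2}[w]_\tau^2,\qquad \|w_y\|_{L^1(0,\tau;L^\infty)}\lesssim[w]_\tau,\\
\int_0^\tau\!\!\int|w|^3\lesssim\lambda^6[w]_\tau^3,\qquad \int_0^\tau\big(\|w\|_{H^2}^2+\lambda^4\|w\|^2\big)dt\lesssim\lambda^6[w]_\tau^2 .
\end{gathered}
\end{equation}

We shall split the control into a large part of bounded variation and a part of size $c_0$ in $L^2$. The first part creates a boundary layer.

\subsection{The boundary layer}
For $k\in W^{1,1}(0,\tau)$ put $\|k\|_*=|k(0)|+\int_0^\tau|k'|\,dt$. The problem
\[
b=S_0(0,k,bb_y)
\]
has a unique solution $b\in X_\tau$. Local existence follows from \eqref{linest} and \eqref{bil}, and \eqref{id} with $\rho=1$ gives the global bound $\|b(t)\|\le\|k\|_{L^2(0,\tau)}$.

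\begin{lemma}\label{Llayer}
There is $\mu_0=\mu_0(L,\omega)\in(0,1]$ such that, if $\|k\|_*\le\mu\lambda^6$ with $\mu\le\mu_0$, then
\[
[b]_\tau\lesssim\mu,\qquad |b(t,y)|\lesssim\mu\lambda^4(1+\lambda y)^{-3/8}\quad\text{in } Q_\tau .
\]
\end{lemma}

\begin{proof}
We already know that $\|b(t)\|\le\mu\lambda^{7/2}$. Suppose that $[b]_{\tau'}\le1$ for some $\tau'\le\tau$, and let $t\le\tau'$. Extend $b$ and $k$ by zero to negative times.

For $0<s\le T$ let $b^s=b(\cdot-s)$ and $d=b-b^s$. Then $d_t+Pd=\frac12((b+b^s)d)_y$, and \eqref{id} gives
\[
\frac{d}{dt}\|d\|^2\le|k(t)-k(t-s)|^2+\tfrac12\|(b+b^s)_y\|_{L^\infty}\|d\|^2 .
\]
The function $k-k(\cdot-s)$ is bounded by $\|k\|_*$, and its $L^1(0,\tau)$ norm is at most $s\|k\|_*$. Gronwall's inequality and \eqref{sc} therefore give
\begin{equation}\label{holder}
\|b(t)-b(t-s)\|\lesssim\mu\lambda^6s^{1/2}.
\end{equation}

Let $B_s=s^{-1}\int_{t-s}^tb(t')\,dt'$. Then $\|B_s-b(t)\|\lesssim\mu\lambda^6s^{1/2}$. Averaging the equation, we find
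\[
PB_s=-\frac{b(t)-b(t-s)}s+\frac1s\int_{t-s}^tbb_y\,dt' .
\]
The proof of the first inequality in \eqref{sc} gives $\|bb_y\|_{L^2(Q_{\tau'})}\lesssim\mu^{5/4}\lambda^6$. With \eqref{holder} this yields $\|B_s\|_{H^5}\lesssim\mu\lambda^6s^{-1/2}$. By interpolation,
\[
\|B_s-B_{s/2}\|_{H^2}\lesssim\mu\lambda^6(s^{1/2})^{3/5}(s^{-1/2})^{2/5}=\mu\lambda^6s^{1/10}.
\]
Likewise $\|B_T\|_{H^2}\lesssim\mu\lambda^6T^{1/10}$, because $\|B_T\|\le\mu\lambda^6T^{1/2}$. Summing over $s=2^{-j}T$, we obtain
\begin{equation}\label{bH2}
\|b(t)\|_{H^2}\lesssim\mu\lambda^{11/2}.
\end{equation}
Hence $[b]_{\tau'}\le C\mu\le\frac12$ if $\mu_0$ is small. Since $[b]_{\tau'}$ is continuous in $\tau'$ and tends to $0$ with $\tau'$, these estimates hold on all of $[0,\tau]$.

Next, \eqref{id} with $\rho=y$ gives
\[
\frac d{dt}\int yb^2\le C\|b\|_{H^2}^2+\int|b|^3\lesssim\mu^2\lambda^{11},
\]
so $\int yb^2\lesssim\mu^2\lambda^6$. The function $\tilde b(\xi)=\lambda^{-4}b(t,\xi/\lambda)$ thus satisfies $\|\tilde b\|_{L^2(I_j)}\lesssim\mu j^{-1/2}$ and, by \eqref{bH2}, $\|\tilde b\|_{H^2(I_j)}\lesssim\mu$. Now \eqref{GN} gives $|\tilde b|\lesssim\mu j^{-3/8}$ on $I_j$.
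\end{proof}

\subsection{Nonlinear result}

\begin{proof}[Proof of Theorem \ref{T1}]
Uniqueness is part of Lemma \ref{Lloc}, and the last assertion follows from the formula $h=\cF(u)+m$. If $T$ is bounded below by a constant $T_1(L,\omega)>0$, we take $\kappa$ small and apply Lemma \ref{Lloc} a bounded number of times. We may therefore assume that $\lambda$ is large.

Write $c_0=\varepsilon\lambda^3$, so that $\varepsilon\le\kappa$. Let $u$ solve \eqref{fb} on $[0,\tau]$, and put $\nu=[u]_\tau$. We claim that there is $\nu_0=\nu_0(L,\omega)\in(0,1]$ such that, for large $\lambda$,
\begin{equation}\label{claim}
\varepsilon,\nu\le\nu_0\quad\Longrightarrow\quad\nu\lesssim\varepsilon+\nu^2+\lambda^{-2}\nu .
\end{equation}

\step{Step 1. Splitting the control.}
Let $z=S(u_0,0,f,\widetilde h)$ and $v=u-z=S_0(0,h,uu_y)$. Then $\|z\|_{X_\tau}\lesssim\varepsilon\lambda^3$ and $[v]_\tau\lesssim\varepsilon+\nu$.

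Using a cutoff at scale $1/\lambda$, write $a=a_1+a_2$, where $a_2$ vanishes within distance $1/\lambda$ of the endpoints and $a_1$ is supported within distance $2/\lambda$ of them. Since $a(0)=a(L)=0$, we have
\[
|a_1|\lesssim\lambda^{-1},\qquad |a_2|\lesssim1,\qquad |a_i^{(j)}|\lesssim\lambda^{j-1}\quad(i=1,2,\ j=1,2,3).
\]
Consequently $|\cQ_{a_i}(w)|\lesssim\|w\|_{H^2}^2+\lambda^4\|w\|^2$. Define
\[
k=\frac12\int a_1v^2+\frac12\int a_2u^2 .
\]
Lemma \ref{Lid} applies to both terms and produces no boundary contribution:
\[
2k'=\cQ_{a_1}(v)+2\int a_1v\,uu_y+\cQ_{a_2}(u)-\frac23\int a_2'u^3+2\int a_2uf .
\]
We have $|k(0)|\lesssim\varepsilon^2\lambda^6$, and the last term has $L^1(0,\tau)$ norm $O(\varepsilon\nu\lambda^4)$. The other terms are bounded by \eqref{sc}. We obtain
\begin{equation}\label{k}
\|k\|_*\le\mu\lambda^6,\qquad \mu:=C(\varepsilon+\nu)^2 .
\end{equation}
On the other hand, $h-k=\frac12\int a_1z(2u-z)+\ell(u)+m$. The first two terms are bounded by $C\varepsilon\lambda^{11/2}$ and $C\nu\lambda^{7/2}$, respectively. Hence
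\begin{equation}\label{hk}
\|h-k\|_{L^2(0,\tau)}\lesssim\lambda^3(\varepsilon+\lambda^{-2}\nu).
\end{equation}

\step{Step 2. The remainder.}
Take $\nu_0$ so small that $\mu\le\mu_0$, and let $b$ be the layer of Lemma \ref{Llayer}. Put
\[
\hat z=S(u_0,h-k,f,\widetilde h),\qquad q=u-b,\qquad r=q-\hat z .
\]
By \eqref{hk}, $\|\hat z\|_{X_\tau}\lesssim\lambda^3(\varepsilon+\lambda^{-2}\nu)$. Moreover
\[
r=S_0\big(0,0,(bq)_y+qq_y\big).
\]
We use the weight \eqref{rho} with $\theta=\frac12$, and put $Z=\int\sigma r_{yy}^2$ and $\zeta=(1+\lambda y)^{-3/4}$. Since $\lambda\zeta^2\le2\sigma$,
\[
\int\zeta r_y^2=-\int\zeta rr_{yy}+\frac12\int\zeta''r^2\lesssim\lambda^{-1/2}\|r\|Z^{1/2}+\lambda^2\|r\|^2 .
\]
Lemma \ref{Llayer} gives $b^2\lesssim\lambda^8\zeta$. Therefore
\begin{align*}
2\int\rho r(bq)_y=2\int\sigma rbq-2\int\rho r_ybq
&\lesssim\lambda^5\|r\|\,\|q\|+\lambda^{-5}\|br_y\|^2+\lambda^5\|q\|^2\\
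&\lesssim\lambda^{5/2}\|r\|Z^{1/2}+\lambda^5\big(\|r\|^2+\|\hat z\|^2\big).
\end{align*}
From \eqref{id} and \eqref{kato} we get
\[
\frac{d}{dt}\int\rho r^2+3Z\le C\lambda^5\big(\|r\|^2+\|\hat z\|^2\big)+C\|r\|\,\|qq_y\| .
\]
Recall that $\lambda^5\tau\le1$, $\sigma\ge1$ and $r(t)\in H^2_0$. Gronwall's inequality and \eqref{bil} then give, for all $t\le\tau$,
\[
\|q\|_{X_t}\le C_2\|\hat z\|_{X_\tau}+C_2\lambda^{-25/8}\|q\|_{X_t}^2 ,
\]
with $C_2\ge1$. Here $\lambda^{-25/8}\|\hat z\|_{X_\tau}\lesssim\lambda^{-1/8}$ is small. The function $t\mapsto\|q\|_{X_t}$ is continuous and starts from $\|u_0\|\le\|\hat z\|_{X_\tau}$. It follows that
\begin{equation}\label{q}
\|q\|_{X_\tau}\le2C_2\|\hat z\|_{X_\tau}\lesssim\lambda^3(\varepsilon+\lambda^{-2}\nu).
\end{equation}
Since $\nu\le[b]_\tau+\lambda^{-3}\|q\|_{X_\tau}$, this proves \eqref{claim}.

\step{Step 3. Conclusion.}
Decrease $\nu_0$ and increase $\lambda$, so that \eqref{claim} implies $\nu\le C\varepsilon$. Then choose $\kappa$ with $(C+1)\kappa<\nu_0$. The function $\tau\mapsto[u]_\tau$ is continuous and its limit at $0$ is at most $\varepsilon$. Hence $[u]_\tau\le C\varepsilon$ as long as the solution exists. By Lemma \ref{Lloc}, the solution exists on $[0,T]$.

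The bound $[u]_T\lesssim\varepsilon$ gives the first inequality in \eqref{est}. Also
\[
\|b(t)\|\le\|k\|_{L^2(0,T)}\lesssim\varepsilon^2\lambda^{7/2}=T^{1/2}c_0^2 .
\]
Together with \eqref{hk} and \eqref{q}, this gives the second inequality.
\end{proof}

\section{Blow-up beyond the threshold}\label{S5}

In this section $f=0$ and $\widetilde h=0$.

\subsection{A blow-up criterion}

\begin{proposition}\label{P}
For each $A\ge1$ there are $\Lambda_0$ and $C_A$, depending only on $L$, $\omega$ and $A$, with the following property. Let $\varphi\in C^2([0,1])$ satisfy $|\varphi'|+|\varphi''|\le A$. Let $u_0$ be compatible at time $0$, and suppose that for some $\Lambda\ge\Lambda_0$
\begin{equation}\label{crit}
V(u_0)=\Lambda^6,\qquad\|u_0\|\le A\Lambda^3,\qquad\|u_0\|_{H^5}\le A\Lambda^9 .
\end{equation}
Then the solution of \eqref{fb} blows up at a time $T^*\le C_A\Lambda^{-5}<1$, with the rates \eqref{rates}.
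\end{proposition}

\begin{proof}
In this proof constants may also depend on $A$, but not on $\Lambda$. We increase $\Lambda_0$ whenever necessary. The solution has the regularity of Lemma \ref{Lreg}. Put $w=u_t$ and
\[
V=V(u(t)),\qquad N=\int u^2,\qquad M=\int yu^2,\qquad D=\int u_{yy}^2 .
\]
Define a nondecreasing $C^1$ function $\lambda(t)\ge\Lambda$ by
\[
\lambda(t)^7=\Lambda^7+\int_0^th(s)^2\,ds .
\]
Since $N'\le h^2$ and $N(0)\le A^2\Lambda^6$, we have $N\le\lambda^7$.

Let $A_1=LA^2+1$ and $c_1=4^{-5}(A_1+1)^{-4}$. The inequalities
\begin{equation}\label{boot}
V\ge c_1\lambda^6,\qquad M\le V+A_1\lambda^6
\end{equation}
are strict at $t=0$. In Steps 1--4 we assume that they hold on an interval $[0,t_1]$, and we work on that interval. In Step 5 we show that they are strict at $t_1$.

\step{Step 1. Growth of $\lambda$.}
Put $Y=V/\lambda^6\ge c_1$. Since $|h-\frac12V|\lesssim\lambda^{7/2}$, we have $V/3\le h\le V$. Therefore
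\begin{equation}\label{lam}
\frac1{63}\lambda^5Y^2\le\frac{\lambda'}\lambda\le\frac17\lambda^5Y^2 .
\end{equation}
In particular $\lambda'\gtrsim\lambda^6$, and so
\begin{equation}\label{int}
\int_0^t\lambda(s)^\alpha ds\lesssim\lambda(t)^{\alpha-5}\qquad\text{for }\alpha\ge6 .
\end{equation}

\step{Step 2. The $H^5$ estimate.}
Let $\rho$ and $\sigma$ be given by \eqref{rho} with $\lambda=\lambda(t)$ and a number $\theta\in(0,\frac1{10}]$. Constants do not depend on $\theta$ until it is chosen. Note that $\rho_t\le0$. Put
\[
U=1+\lambda^{-17}\int\rho w^2,\qquad Z=\int\sigma w_{yy}^2 .
\]
We shall prove that $U\lesssim\Lambda$.

At a fixed time let $\tilde u(\xi)=\lambda^{-4}u(t,\xi/\lambda)$ and $\tilde w(\xi)=\lambda^{-9}w(t,\xi/\lambda)$. Then
\begin{equation}\label{resc}
\tilde w=-\tilde u^{(5)}+\lambda^{-2}\tilde u'''+\lambda^{-4}\tilde u'+\tilde u\tilde u' .
\end{equation}
On the cells define
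\[
n_j=\|\tilde u\|_{L^2(I_j)},\quad \alpha_j=\|\tilde u\|_{H^5(I_j)},\quad \beta_j=\|\tilde u\|_{H^7(I_j)},\quad z_j=\|\tilde w''\|_{L^2(I_j)} .
\]
From $N\le\lambda^7$, \eqref{boot} and the formula for $\sigma$, we get
\begin{equation}\label{cells}
\sum_jn_j^2\le1,\qquad\sum_jjn_j^2\lesssim1+\frac M{\lambda^6}\lesssim Y,\qquad\sum_jj^{-11/10}z_j^2\lesssim\frac Z{\theta\lambda^{22}} .
\end{equation}
By \eqref{GN},
\[
\|\tilde u\tilde u'\|_{L^2(I_j)}\lesssim n_j^{17/10}\alpha_j^{3/10},\qquad \|(\tilde u\tilde u')''\|_{L^2(I_j)}\lesssim n_j^{3/2}\beta_j^{1/2}.
\]
Since $n_j\le1$, equation \eqref{resc} and Young's inequality give
\begin{equation}\label{ell}
\|\tilde w\|_{L^2(I_j)}\lesssim\alpha_j\lesssim\|\tilde w\|_{L^2(I_j)}+n_j,\qquad\beta_j\lesssim z_j+n_j .
\end{equation}
In particular $\sum_j\alpha_j^2\lesssim U$. Thus $\|u\|_{H^5}^2\lesssim\lambda^{17}U$, and \eqref{GN} yields
\begin{equation}\label{sob}
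\|u\|_{H^k}^2\lesssim\lambda^{7+2k}U^{k/5}\quad(0\le k\le5),\qquad\|u\|_{L^\infty}\lesssim\lambda^4U^{1/20}.
\end{equation}
By \eqref{id},
\begin{equation}\label{Vp}
V'=\cQ_a(u)-\frac23\int a'u^3,\qquad\text{so that}\qquad|V'|\lesssim\lambda^{11}U^{2/5}.
\end{equation}
Since $h'=\frac12V'+\ell(w)+\varphi''$, it follows that $(h')^2\lesssim\lambda^{22}U^{4/5}+\lambda^{17}U$.

Now apply \eqref{id} and \eqref{kato} to $w$:
\begin{equation}\label{wen}
\frac d{dt}\int\rho w^2\le-4Z+C\lambda^{22}\big(U^{4/5}+(\theta+\lambda^{-1})U\big)+\int(\rho u_y+\sigma u)w^2 .
\end{equation}
The last term is at most $C\lambda^{22}\sum_j\|\tilde u\|_{W^{1,\infty}(I_j)}\alpha_j^2$. By \eqref{GN} we have $\|\tilde u\|_{W^{1,\infty}(I_j)}\lesssim n_j^{7/10}\alpha_j^{3/10}$ and $\alpha_j^{7/5}\lesssim n_j^{2/5}\beta_j$. Hence
\[
\|\tilde u\|_{W^{1,\infty}(I_j)}\alpha_j^2\lesssim n_j^{11/10}\alpha_j^{9/10}\beta_j\lesssim U^{9/20}n_j^{11/10}(z_j+n_j).
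\]
By \eqref{cells}, $\sum_jn_j^{21/10}\le1$ and
\[
\sum_jn_j^{11/10}z_j\le\Big(\sum_j(jn_j^2)^{11/10}\Big)^{1/2}\Big(\sum_jj^{-11/10}z_j^2\Big)^{1/2}\lesssim Y^{11/20}\Big(\frac Z{\theta\lambda^{22}}\Big)^{1/2}.
\]
As $Y\ge c_1$, the last term of \eqref{wen} is therefore at most $Z+C\theta^{-1}\lambda^{22}Y^2U^{9/10}$. Together with \eqref{lam}, this gives for almost every $t$
\[
U'\le\lambda^5Y^2\Big(C(\theta+\lambda^{-1})U+C\theta^{-1}U^{9/10}-\frac{17}{63}(U-1)\Big).
\]
Fix $\theta$, and take $\Lambda_0$ large, so that $C(\theta+\Lambda_0^{-1})\le\frac1{10}$. Then $U'\le0$ whenever $U$ exceeds a fixed constant. By \eqref{crit} and \eqref{GN}, $\|w(0)\|\lesssim\Lambda^9$, so $U(0)\lesssim\Lambda$. We conclude that
\begin{equation}\label{U}
U\lesssim\Lambda\le\lambda .
\end{equation}

\step{Step 3. Localization at the controlled endpoint.}
By \eqref{Vp}, \eqref{U} and $V\le3h$,
\[
(V^3)'\lesssim\Lambda^{2/5}\lambda^{11}h^2\lesssim\Lambda^{2/5}(\lambda^{18})' .
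\]
Since $V(0)=\Lambda^6$, integration and \eqref{boot} give
\begin{equation}\label{Y}
Y\lesssim\Lambda^{2/15},\qquad M\lesssim\Lambda^{2/15}\lambda^6 .
\end{equation}
Every cell has index $j\lesssim\lambda$. So \eqref{GN}, H\"older's inequality and \eqref{cells} yield
\[
\int yu_{yy}^2\lesssim\lambda^{10}\sum_jj\,n_j^{6/5}\alpha_j^{4/5}\lesssim\lambda^{10+\frac25}\,Y^{3/5}U^{2/5}\lesssim\lambda^{10+\frac25+\frac2{25}+\frac25}=\lambda^{10.88}.
\]
By \eqref{sob}, \eqref{U} and \eqref{Y} we also have
\[
\int y|u|^3\le M\|u\|_{L^\infty}\lesssim\lambda^{10.2},\qquad \|u\|_{H^1}\|u\|_{H^2}\lesssim\lambda^{10.3}.
\]
We now use \eqref{id} with the weights $a$ and $y$. Since $|a'-1|\lesssim y$, these three bounds give
\begin{equation}\label{vir}
V'=5D-\frac23\int u^3+O(\lambda^{10.9}),\qquad(M-V)'\le C\lambda^{10.9}.
\end{equation}

\step{Step 4. The localized energy and mass.}
Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ near $y=0$ and to $0$ near $y=L$. Put
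\[
E=\int\chi\Big(\frac12u_{yy}^2+\frac12u_y^2-\frac12u^2-\frac16u^3\Big),\qquad G=u_{yyyy}-u_{yy}-u-\frac12u^2 .
\]
The equation reads $w=-G_y$. Since $w\in L^2(0,t_1;H^2_0)$, the function $E$ is absolutely continuous. Integrating by parts,
\begin{align*}
E'&=\int\chi Gw+\int\big(2\chi'u_{yyy}+\chi''u_{yy}-\chi'u_y\big)w\\
&=\frac12G(t,0)^2+\frac12\int\chi'G^2+\int\big(2\chi'u_{yyy}+\chi''u_{yy}-\chi'u_y\big)_yG .
\end{align*}
The boundary term is nonnegative. Hence, by \eqref{sob} and \eqref{U},
\[
E'\ge-C\big(\|u\|_{H^4}^2+N\|u\|_{L^\infty}^2\big)\ge-C\lambda^{15.8}.
\]
Also $E(0)\ge-C\Lambda^6(1+\|u_0\|_{L^\infty})\ge-C\Lambda^{10.05}$. By \eqref{int}, $E\ge-C\lambda^{10.8}$.

Since $|1-\chi|\lesssim y$, the bounds of Step 3 show that $4E=2D-\frac23\int u^3+O(\lambda^{10.9})$. Inserting this in \eqref{vir}, we obtain
\begin{equation}\label{key}
V'\ge3D-C\lambda^{10.9}.
\end{equation}
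Both sides are continuous, so \eqref{key} holds at every time of $[0,t_1]$.

Similarly, \eqref{id} and \eqref{sob} give $\frac{d}{dt}\int\chi u^2\ge h^2-C\lambda^{11.4}$. Thus $N\ge\lambda^7-\Lambda^7-C\lambda^{6.4}$, and
\begin{equation}\label{N}
N\ge\tfrac12\lambda^7\qquad\text{whenever }\lambda\ge2\Lambda .
\end{equation}

\step{Step 5. The inequalities \eqref{boot} persist.}
By \eqref{vir} and \eqref{int},
\[
M-V\le LA^2\Lambda^6+C\lambda^{5.9}<A_1\lambda^6 .
\]
So the second inequality in \eqref{boot} is strict.

Suppose that $V=c_1\lambda^6$ at $t=t_1>0$. By \eqref{key} and \eqref{int}, $V\ge\Lambda^6-C\lambda^{5.9}$. Since $c_1<2^{-7}$, this forces $\lambda(t_1)\ge2\Lambda$, so \eqref{N} applies at $t_1$.

As $u=u_y=0$ at $y=0$, we have $u^2\le y^3D$. Therefore
\[
N\le\delta^4D+\frac M\delta\qquad\text{for }0<\delta\le L .
\]
At $t_1$ we have $M\le(A_1+1)\lambda^6$. The choice $\delta=4(A_1+1)/\lambda$ gives $\delta^4D\ge\frac14\lambda^7$, that is, $D\ge c_1\lambda^{11}$. By \eqref{key}, and by \eqref{lam} with $Y=c_1$,
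\[
(V-c_1\lambda^6)'(t_1)\ge3c_1\lambda^{11}-C\lambda^{10.9}-\tfrac67c_1^3\lambda^{11}>0 .
\]
This is impossible, because $V-c_1\lambda^6$ is nonnegative on $[0,t_1]$ and vanishes at $t_1$. So the first inequality in \eqref{boot} is strict too. By continuity, \eqref{boot} holds as long as the solution exists.

\step{Step 6. Conclusion.}
By \eqref{lam} and \eqref{Y},
\[
\lambda^6\lesssim\lambda'\lesssim\Lambda^{4/15}\lambda^6 .
\]
The lower bound shows that the interval of existence has length at most $C_A\Lambda^{-5}<1$. By Lemma \ref{Lloc}, $N\to\infty$ as $t\uparrow T^*$, and hence $\lambda\to\infty$. Integrating both bounds from $t$ to $T^*$ gives $\lambda\asymp(T^*-t)^{-1/5}$.

Near $T^*$ we have $N\asymp\lambda^7$ by \eqref{N}. Moreover $h\asymp V\asymp\lambda^6$ by \eqref{boot} and \eqref{Y}. Finally $V\lesssim M$ because $|a|\lesssim y$, so $M\asymp\lambda^6$ by \eqref{Y}. These are the rates \eqref{rates}.
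\end{proof}

\subsection{Perturbation in $L^2$}
We need a corrector for the compatibility condition. Choose $\eta_1\in C_c^\infty([0,1))$ equal to $\xi^2/2$ near $\xi=0$, and a nonzero function $\eta_2\in C_c^\infty(0,1)$ with $\eta_2\ge0$. For small $\delta>0$ let
\[
\eta^\delta(y)=\delta^2\big(\eta_1(y/\delta)-c_\delta\,\eta_2(y/\delta)\big),
\]
where $c_\delta$ is chosen so that $\int\eta^\delta\omega=0$. Since $\omega(y)\sim y^2/2$ as $y\to0$, the numbers $c_\delta$ stay bounded. Thus $\eta^\delta\in H^2_0$ is smooth and supported in $[0,\delta]$, and
\begin{equation}\label{corr}
(\eta^\delta)''(0)=1,\qquad\|\eta^\delta\|\lesssim\delta^{5/2},\qquad\|\eta^\delta\|_{H^5}\lesssim\delta^{-5/2}.
\end{equation}

Compatible states are dense in $L^2(0,L)$. Indeed, let $v\in C_c^\infty(0,L)$ and $s_0=\cF(v)+\varphi'(0)$. For small $\delta$, the intermediate value theorem gives $s\in[s_0-1,s_0+1]$ with $s=\cF(v+s\eta^\delta)+\varphi'(0)$. Then $v+s\eta^\delta$ is compatible at time $0$ and close to $v$.

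\begin{lemma}\label{Lsm}
Let $\varphi\in C^2([0,1])$, let $\bar u_0$ be compatible at time $0$, and let $\bar u$ be the corresponding solution of \eqref{fb}. For every sufficiently small $\tau>0$ there is $C=C(L,\omega,\bar u,\tau)$ with the following property. If $u_0$ is close enough to $\bar u_0$ in $L^2$, then the solution $u$ with initial state $u_0$ exists on $[0,\tau]$, $u(\tau)$ is compatible at time $\tau$, and
\[
\|u(\tau)-\bar u(\tau)\|_{H^5}\le C\|u_0-\bar u_0\| .
\]
\end{lemma}

\begin{proof}
Here constants may depend on $\bar u$ and $\tau$. Take $R=\|\bar u_0\|+\|\varphi'\|_{L^2}+1$ and $\tau\le\min\{1,\tau_R\}$. Put $d=u-\bar u$. By Lemma \ref{Lloc}, $\|d\|_{X_\tau}\lesssim\|u_0-\bar u_0\|$, and we may assume that $\|d\|_{X_\tau}\le1$.

Suppose first that $u_0$ is compatible. Put $e=d_t$ and $\bar w=\bar u_t$. Lemma \ref{Lreg} and \eqref{Lu} give
\[
t^4e=\mathcal L_u(t^4e)+S_0\Big(0,\ t^4\!\int a\,d\,\bar w,\ 4t^3e+t^4(d\bar w)_y\Big).
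\]
Since $\|\mathcal L_u\|\le\frac12$, we obtain
\begin{equation}\label{te}
\|t^4e\|_{X_\tau}\lesssim\|d\|_{X_\tau}+\|t^3e\|_{L^1(0,\tau;L^2)}.
\end{equation}
We have $Pd=-e+(\bar ud)_y+dd_y$, with $\|d\|\le1$ and $\bar u\in C([0,\tau];H^5)$. As in \eqref{ell}, this implies
\[
\|e\|\lesssim\|d\|_{H^5}\lesssim\|e\|+\|d\|,\qquad\|d\|_{H^7}\lesssim\|e\|_{H^2}+\|d\| .
\]
Since $t^3\le t^{20/7}$, \eqref{GN} gives
\[
t^3\|e\|\lesssim\|d\|^{2/7}\big(t^4\|e\|_{H^2}+\|d\|\big)^{5/7}.
\]
By Young's inequality and \eqref{te}, $\|t^4e\|_{X_\tau}\lesssim\|d\|_{X_\tau}$. Hence $\|d(\tau)\|_{H^5}\lesssim\|u_0-\bar u_0\|$.

A general $u_0$ is an $L^2$ limit of compatible states. The corresponding solutions at time $\tau$ converge in $L^2$ and are bounded in $H^5$. They therefore converge weakly in $H^5$ and strongly in $C^2([0,L])$. Both the estimate and the compatibility pass to the limit.
\end{proof}

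\subsection{Nonlinear result}

\begin{proof}[Proof of Theorem \ref{T2}]
Extend $\varphi$ to a $C^2$ function on $[0,2]$. Constants may now depend on $\varphi$.

Since $a>0$ on some interval $(0,y_0)$, there is $\psi\in C_c^\infty(0,y_0)$ with $\int\psi\omega=0$ and $V(\psi)=1$. Choose also $\psi_1\in C_c^\infty(0,L)$ with $\int\psi_1\omega=1$. For large $R$, put $\delta=R^{-2/5}$ and
\[
v_s=R\psi+\varphi(0)\psi_1+sR^2\eta^\delta,\qquad0\le s\le1 .
\]
Each $v_s$ is smooth, belongs to $H^2_0$ and satisfies \eqref{comp}. By \eqref{corr},
\[
\|v_s\|\lesssim R,\qquad\|v_s\|_{H^5}\lesssim R^3,\qquad v_s''(0)=sR^2 .
\]
For large $R$ the support of $\eta^\delta$ does not meet those of $\psi$ and $\psi_1$, and $|a|\lesssim\delta$ on it. Hence, uniformly in $s$ as $R\to\infty$,
\[
V(v_s)=R^2(1+o(1)),\qquad\cF(v_s)+\varphi'(0)=R^2\big(\tfrac12+o(1)\big).
\]
By the intermediate value theorem, some $v_s$ is compatible at time $0$. Call it $\bar u_0$, and put $\Lambda=V(\bar u_0)^{1/6}$, so that $\Lambda^3=R(1+o(1))$. There is $A\ge1$, independent of $R$, such that $|\varphi'|+|\varphi''|\le A$ on $[0,2]$ and
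\[
\|\bar u_0\|<A\Lambda^3,\qquad\|\bar u_0\|_{H^5}<A\Lambda^9 .
\]
Given $T\in(0,1]$, take $R=R_0T^{-3/5}$. Here $R_0=R_0(L,\omega,\varphi)$ is so large that $\Lambda\ge2\Lambda_0$ and $C_A(\Lambda/2)^{-5}\le T/2$. Then $\|\bar u_0\|\le KT^{-3/5}$.

The solution $\bar u$ is continuous with values in $H^5$. By Lemma \ref{Lsm}, we can therefore choose $\tau\in(0,T/2)$ and an $L^2$ neighborhood $\mathcal U$ of $\bar u_0$ with the following property. For every $u_0\in\mathcal U$, the state $u(\tau)$ is compatible at time $\tau$ and satisfies \eqref{crit} with some $\Lambda'\ge\Lambda/2$ in place of $\Lambda$.

Apply Proposition \ref{P} from time $\tau$. The solution of \eqref{fb} blows up at a time $T^*\le\tau+T/2<T$, with the rates \eqref{rates}. If $u_0$ satisfies \eqref{comp}, Problem $\mathcal A$ is equivalent to \eqref{fb}. So it has a unique solution on each compact subinterval of $[0,T^*)$. A solution on $[0,T]$ would coincide with $u$ on $[0,T^*)$ and would be bounded in $L^2(0,L)$, which is impossible.
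\end{proof}

\begin{thebibliography}{99}

\bibitem{BF24} O. S. Balashov and A. V. Faminskii, \emph{On direct and inverse problems for systems of odd-order quasilinear evolution equations}, Eurasian Math. J. 15 (2024), no. 4, 33--53. Statement numbers refer to arXiv:2411.15810.

\bibitem{BF25} O. S. Balashov and A. V. Faminskii, \emph{Inverse initial-boundary value problem for systems of quasilinear evolution equations of odd order}, Contemp. Math. Fundam. Dir. 71 (2025), no. 1, 18--32.

\bibitem{BF26} O. S. Balashov and A. V. Faminskii, \emph{Inverse problems with integral conditions for the generalized Korteweg--de Vries equation}, arXiv:2512.18649.

\bibitem{BSZ} J. L. Bona, S. M. Sun and B.-Y. Zhang, \emph{A nonhomogeneous boundary-value problem for the Korteweg--de Vries equation posed on a finite domain}, Comm. Partial Differential Equations 28 (2003), 1391--1436.

\bibitem{CS} R. de A. Capistrano-Filho and L. S. de Sousa, \emph{Control results with overdetermination condition for higher order dispersive system}, J. Math. Anal. Appl. 506 (2022), 125546. Statement numbers refer to arXiv:2103.08495.

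\bibitem{CSG} R. de A. Capistrano-Filho, L. S. de Sousa and F. A. Gallego, \emph{Control of Kawahara equation with overdetermination condition: The unbounded cases}, Math. Methods Appl. Sci. 46 (2023), no. 14; arXiv:2110.08803.

\bibitem{CC} M. Cavalcante and A. Corcho, \emph{Well-posedness and long time behavior for the Schr\"odinger--Korteweg--de Vries interactions on the half-line}, arXiv:1810.01905.

\bibitem{CM} M. Cavalcante and C. Mu\~noz, \emph{Stability of KdV solitons on the half-line}, arXiv:1707.02608.

\bibitem{Fa19} A. V. Faminskii, \emph{Controllability problems for the Korteweg--de Vries equation with integral overdetermination}, Differ. Equ. 55 (2019), no. 1.

\bibitem{Fa23} A. V. Faminskii, \emph{On inverse problems for odd-order quasilinear evolution equations with general nonlinearity}, J. Math. Sci. 271 (2023), no. 3.

\bibitem{FL} A. V. Faminskii and N. A. Larkin, \emph{Initial-boundary value problems for quasilinear dispersive equations posed on a bounded interval}, Electron. J. Differential Equations 2010, no. 1, 1--20.

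\bibitem{Gl} R. T. Glassey, \emph{On the blowing up of solutions to the Cauchy problem for nonlinear Schr\"odinger equations}, J. Math. Phys. 18 (1977), 1794--1797.

\bibitem{Kato} T. Kato, \emph{On the Cauchy problem for the (generalized) Korteweg--de Vries equation}, Studies in Applied Mathematics, Adv. Math. Suppl. Stud. 8, Academic Press, 1983, 93--128.

\bibitem{Kawahara} T. Kawahara, \emph{Oscillatory solitary waves in dispersive media}, J. Phys. Soc. Japan 33 (1972), 260--264.

\bibitem{Ma} E. V. Martynov, \emph{Inverse problems for the generalized Kawahara equation}, Lobachevskii J. Math. 43 (2022).

\bibitem{POV} A. I. Prilepko, D. G. Orlovsky and I. A. Vasin, \emph{Methods for Solving Inverse Problems in Mathematical Physics}, Marcel Dekker, 2000.

\bibitem{SN} Z. A. Sobirov and R. B. Norkulova, \emph{Source recovery and finite-time blow-up for a generalized time-fractional Kuramoto--Sivashinsky equation}, arXiv:2611.37722.

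\bibitem{ZZ} X. Zhao and B.-Y. Zhang, \emph{Non-homogeneous boundary value problem of the fifth-order KdV equations posed on a bounded interval}, J. Math. Anal. Appl. 470 (2019), 251--278.

\end{thebibliography}
\end{document}
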